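\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vDC}{v_{\mathrm{DC}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Optimal D.C. Bound Can Have Bounded Relative Error\\ Without Cotype Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex quadratic programs over convex hulls of
origin-centered, axis-parallel ellipsoids. For such feasible sets, the
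optimal difference-of-convex (D.C.) bound has a dimension-free relative
error if and only if every sum of $m$ disjointly supported feasible
vectors has gauge $O(\sqrt m)$. It follows that the classical sufficient
condition, cotype~2 of the dual norm, is not necessary, and that bounded
error can be lost by taking the product with a box. It also follows that
there is a non-Hilbertian Banach space $X$ such that, on both $X$ and
$X^*$, every continuous quadratic form is a difference of two nonnegative
continuous quadratic forms.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a convex body $K\subset\R^n$ and a quadratic function
$q(x)=x^TQx+b^Tx$, let
\[
  v(q,K)=\min\{q(x):x\in K\}.
\]
A splitting of $q$ into a convex part and a concave part gives a lower
bound on $v(q,K)$. The best bound of this kind is
\begin{equation}\label{eq:dc}
  \vDC(q,K)=\sup\Bigl\{\min_K g-\max_K h:\
  q=g-h,\ g,h\text{ convex quadratic functions}\Bigr\}.
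\end{equation}

On the standard simplex these bounds are due to Bomze~\cite{bomze}.
Anstreicher and Burer~\cite{AB} computed the best one by semidefinite
programming and showed that the doubly nonnegative relaxation is at least
as strong. Ao and Xia~\cite{AX} recently proved that, for the
Motzkin--Straus program, it never exceeds the reciprocal of the Lov\'asz
theta number. They ask which structural conditions govern the comparison
between D.C. and semidefinite bounds for more general quadratic programs.

We study the strength of \eqref{eq:dc} on more general feasible sets by
comparing it with the optimal value itself. The worst relative error is
\[
  \rho(K)=\sup_{q\ \mathrm{nonconstant}}
  \frac{v(q,K)-\vDC(q,K)}{\max_Kq-\min_Kq}.
\]
It vanishes on ellipsoids, by the S-lemma, and grows with $n$ on the
$\ell_1$-ball. The question is which feasible sets keep $\rho(K)$ bounded
independently of the dimension.

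\textbf{Some notation.}
From now on $K=-K$. Its gauge is $\|\cdot\|$, its polar is $K^\circ$, and
$\|y\|_*=\max_{x\in K}\ip xy$ is the dual norm. The Euclidean, Frobenius
and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$.
For symmetric $Q$, we set $\|Q\|_K=\max_{x\in K}|x^TQx|$ and write
$\tr Q_-$ for the sum of the absolute values of the negative eigenvalues.
Vectors are \emph{disjoint} if their supports are pairwise disjoint, and
$y_I$ is obtained from $y$ by setting the entries outside $I$ to zero.
Squares and square roots of vectors are entrywise. The letters $c$ and $C$
denote positive absolute constants, which may change from line to line.

The known dimension-free estimates come from the factorization of
operators through Hilbert space. Let $C_2(K^\circ)$ be the \emph{cotype~2
constant} of the dual norm, that is, the least $\kappa$ such that
\[
  \sum_i\|y_i\|_*^2\leq\kappa^2\,
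  \Ex\Bigl\|\sum_i\varepsilon_iy_i\Bigr\|_*^2
\]
for all finite families $(y_i)$, where the $\varepsilon_i$ are independent
random signs. A theorem of Pisier~\cite{pisier80},
\cite[Theorem~4.1]{pisier86}, which extends theorems of Grothendieck and
Kwapie\'n~\cite{kwapien}, bounds $\rho(K)$ by a function of
$C_2(K^\circ)$. This covers boxes and, more generally, all
\emph{intersections} of origin-centered axis-parallel ellipsoids, a class
also treated by Krivine~\cite{krivine} and Nesterov~\cite{NWY}.
Bhattiprolu, Lee and Naor~\cite{BLN} use type and cotype to design
approximation algorithms for quadratic maximization.

Kalton, Konyagin and Vesel\'y~\cite{KKV} studied the infinite-dimensional
form of the question. A Banach space $X$ has their \emph{property~(D)} if
every continuous quadratic form on $X$ is a difference of two nonnegative
continuous quadratic forms. Each sufficient condition for (D) in
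\cite[Theorem~1.6]{KKV} implies that $X^*$ has cotype~2. To our
knowledge, it has not been decided whether cotype~2 is necessary.

We treat \emph{convex hulls} of axis-parallel ellipsoids. For
$f\in\R^n_+$, let
\[
  \cE_f=\{\Diag(\sqrt f)h:\|h\|_2\leq1\},
\]
a possibly degenerate ellipsoid. Let $\cK_n$ be the class of convex bodies
in $\R^n$ that are closed convex hulls of families of such ellipsoids. It
contains the $\ell_p$-balls with $1\leq p\leq2$ and the unit balls of
group-sparsity norms. If $K$ is the hull of finitely many $\cE_f$, then
for $q(x)=x^TQx$, Lemma~\ref{lem:reduction} below gives the semidefinite
program
\[
  -\vDC(q,K)=\min\bigl\{t:\ T\succeq0,\ T+Q\succeq0,\
  \Diag(\sqrt f)\,T\Diag(\sqrt f)\preceq tI\ \text{ for each }f\bigr\}.
\]
For $K\in\cK_n$, put
\[
  \lambda(K)=\max\Bigl\{\frac{\|x_1+\dots+x_m\|}{\sqrt m}:\
  m\geq1,\ x_1,\dots,x_m\in K\text{ disjoint}\Bigr\}\geq1.
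\]
For example, $\lambda=n^{1/p-1/2}$ on the $\ell_p$-ball with $1\leq p\leq 2$.

Our main result is that this elementary quantity decides the question:
for all $n$ and all $K\in\cK_n$,
\begin{equation}\label{eq:main}
  \frac{c\,\lambda(K)}{\sqrt{\log(2\lambda(K))}}
  \leq1+\rho(K)\leq C\,\lambda(K)^4.
\end{equation}
The upper estimate does not follow from Pisier's theorem, because
$C_2(K^\circ)$ is not bounded by any function of $\lambda(K)$. Indeed, we
obtain bodies $K_n\in\cK_n$ with
\begin{equation}\label{eq:example}
  \sup_n\rho(K_n)<\infty,\qquad
  C_2(K_n^\circ)\to\infty,\qquad
  \rho\bigl(K_n\times[-1,1]^n\bigr)\to\infty.
\end{equation}
In the limit they give a Banach space $X$ such that $X$ and $X^*$ both
have (D), while $X^*$ fails cotype~2 and $X\oplus X^*$ fails (D).
Moreover, every bounded operator from $X$ into $L_p$, $2\leq p<\infty$,
factors through a Hilbert space. So a pair of non-Hilbertian spaces can
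satisfy the conclusion of Pisier's theorem while violating both of its
cotype hypotheses.

Several ingredients are known, and we prove them in the forms needed. The
lower estimate is a standard random matrix argument. Boundedness of
$\lambda$ is a lattice version of the weak cotype~2 condition of Milman
and Pisier~\cite{MP,pisier88}. Lemmas~\ref{lem:coordinates}
and~\ref{lem:subspaces} are finite-dimensional forms of the almost
Euclidean behavior of such lattices, found by Johnson~\cite{johnson80}
and by Nielsen and Tomczak-Jaegermann~\cite{NTJ}.
Lemma~\ref{lem:smooth} is a case, with explicit constants, of the
renorming theory in \cite[Sections~1.d and~1.f]{LT}. The bodies $K_n$
come from Johnson's modification of Tsirelson's
space~\cite{johnson76,CS}. The new step is the summation over singular
value scales in Lemma~\ref{lem:scales} and Theorem~\ref{thm:bilinear},
which removes all dependence on the dimension.

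\section{Lower and upper estimates}\label{sec:estimates}

We begin by expressing $\rho(K)$ through eigenvalues. The lower estimate
in \eqref{eq:main} then follows quickly, and the rest of the section
proves the upper estimate. Define
\[
  \tau(Q)=\inf\{\|T\|_K:T\succeq0,\ T+Q\succeq0\},\qquad
  \delta(K)=\sup_{Q\neq0}\frac{\tau(Q)}{\|Q\|_K}.
\]
A matrix $A$ with columns $x_1,\dots,x_k\in\R^n$ is called
\emph{admissible} if $\sum_i\|x_i\|^2\leq1$.

\begin{lemma}\label{lem:reduction}
For every convex body $K=-K$ and every symmetric $Q$,
\[
  -\vDC(x^TQx,K)=\tau(Q)=\sup\{\tr(A^TQA)_-:A\text{ admissible}\}.
\]
Moreover, $\rho(K)\leq\delta(K)\leq1+2\rho(K)$.
\end{lemma}

\begin{proof}
The matrices $AA^T$ with $A$ admissible form the compact convex set
$\mathcal M=\conv\{xx^T:x\in K\}$. By the minimax theorem,
\[
  \tau(Q)=\sup_{M\in\mathcal M}\
  \inf\{\tr(MT):T\succeq0,\ T+Q\succeq0\}.
\]
The inner infimum is at least $\tr(M^{1/2}QM^{1/2})_-$, with equality if
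$M\succ0$. It is concave in $M$, so the supremum may be taken over
$M\succ0$. If $M=AA^T$, then $M^{1/2}QM^{1/2}$ and $A^TQA$ have the same
nonzero eigenvalues. This proves the second equality.

Let $x^TQx=g-h$ as in \eqref{eq:dc}, and let $T$ be the matrix of the
quadratic part of $h$. Then $T\succeq0$ and $T+Q\succeq0$. We have
$\min_Kg\leq g(0)=h(0)$, and symmetry gives
$\max_Kh\geq h(0)+\|T\|_K$. Hence $\vDC\leq-\tau(Q)$, and the choices
$h=x^TTx$ give equality. The values of $x^TQx$ on $K$ lie in
$[-\|Q\|_K,\|Q\|_K]$, so $\delta(K)\leq1+2\rho(K)$.

For a general $q$, the choices $h=x^TTx$ give
$\vDC(q,K)\geq v(q,K)-\tau(Q)$. Since
$x^TQx=\frac12(q(x)+q(-x))-q(0)$, we have
$\|Q\|_K\leq\max_Kq-\min_Kq$. Thus $\rho(K)\leq\delta(K)$.
\end{proof}

For $K\in\cK_n$, let $\cF=\{f\in\R^n_+:\cE_f\subseteq K\}$. The support
function of $\cE_f$ is $\ip f{y^2}^{1/2}$, which is concave in $f$, and
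its square is linear in $f$. It follows that $\cF$ is compact and convex,
and that
\begin{equation}\label{eq:support}
  K=\bigcup_{f\in\cF}\cE_f,\qquad
  \|y\|_*^2=\max_{f\in\cF}\ip f{y^2}.
\end{equation}
In particular, both norms are nondecreasing functions of the absolute
values of the coordinates.

\begin{lemma}\label{lem:disjoint}
Let $K\in\cK_n$ and $\lambda=\lambda(K)$.
\begin{enumerate}
\item[(a)] All disjoint vectors $y_1,\dots,y_m$ satisfy
\[
  \frac m{\lambda^2}\min_l\|y_l\|_*^2
  \leq\Bigl\|\sum_ly_l\Bigr\|_*^2\leq\sum_l\|y_l\|_*^2.
\]
\item[(b)] For some $m\geq1$, there are disjoint $y_1,\dots,y_m$ with
$\|y_l\|_*=1$ and $\|\sum_ly_l\|_*\leq2\sqrt m/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (a) follows from \eqref{eq:support}. For the lower
bound, choose $x_l\in K$ supported in $\supp y_l$ with
$\ip{x_l}{y_l}=\|y_l\|_*$. Then
$\sum_l\|y_l\|_*=\ip{\sum x_l}{\sum y_l}\leq\lambda\sqrt m\,\|\sum y_l\|_*$.

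For (b), let $x_1,\dots,x_k$ attain $\lambda$, and choose $y$ with
$\|y\|_*=1$ and $\ip{\sum x_l}y=\lambda\sqrt k$. Let $z_1,\dots,z_k$ be
the restrictions of $y$ to the supports of the $x_l$, in order of
decreasing norm. Then $\sum_l\|z_l\|_*\geq\lambda\sqrt k$. Since
$\sum_{l\leq k}l^{-1/2}\leq2\sqrt k$, some $m$ has
$\|z_m\|_*\geq\lambda/(2\sqrt m)$. The vectors $y_l=z_l/\|z_l\|_*$,
$l\leq m$, satisfy $\|\sum y_l\|_*\leq1/\|z_m\|_*$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every $K\in\cK_n$, with $\lambda=\lambda(K)$, satisfies
$1+\rho(K)\geq c\lambda/\sqrt{\log(2\lambda)}$.
\end{theorem}

\begin{proof}
Take $y_1,\dots,y_m$ from Lemma~\ref{lem:disjoint}(b). Let $g_i$ and
$g_{ij}$ be independent standard Gaussian variables, put $G=(g_{ij})$, and
set
\[
  Q=\sum_{i,j=1}^m(g_{ij}+g_{ji})\,y_iy_j^T.
\]
Chevet's inequality~\cite{chevet} states that
\[
  \Ex\max_{x,z\in K}\sum_{i,j}g_{ij}\ip x{y_i}\ip z{y_j}
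  \leq C\max_{\|h\|_2\leq1}\Bigl\|\sum_ih_iy_i\Bigr\|_*\cdot
  \Ex\Bigl\|\sum_ig_iy_i\Bigr\|_*.
\]
The maximum on the right is at most $1$ by Lemma~\ref{lem:disjoint}(a).
To bound the expectation on the right, separate the coefficients with
$|g_i|>t$, where $t=\sqrt{8\log(2\lambda)}$. This gives
\[
  \Ex\Bigl\|\sum_ig_iy_i\Bigr\|_*
  \leq\frac{2t\sqrt m}\lambda+
  \bigl(m\,\Ex[g_1^2\mathbf 1_{|g_1|>t}]\bigr)^{1/2}
  \leq\sqrt m\Bigl(\frac{2t}\lambda+2e^{-t^2/8}\Bigr).
\]
Therefore $\Ex\|Q\|_K\leq C\sqrt{m\log(2\lambda)}/\lambda$.

Choose $x_i\in K$ supported in $\supp y_i$ with $\ip{x_i}{y_i}=1$, and let
$A$ have columns $x_i/\sqrt m$. Then $A$ is admissible and
$A^TQA=W/m$, where $W=G+G^T$. From
$\|W\|_F^2\leq\|W\|_{\tr}\|W\|_{\mathrm{op}}$, the Cauchy--Schwarz
inequality, and the standard estimates $\Ex\|W\|_F\geq cm$ and
$\Ex\|W\|_{\mathrm{op}}\leq4\sqrt m$, we get
$\Ex\|W\|_{\tr}\geq cm^{3/2}$. By Lemma~\ref{lem:reduction},
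\[
  c\sqrt m\leq\Ex\|A^TQA\|_{\tr}\leq\Ex[\tau(Q)+\tau(-Q)]
  \leq2\delta(K)\,\Ex\|Q\|_K.
\]
The theorem follows from $\delta(K)\leq1+2\rho(K)$.
\end{proof}

We turn to the upper estimate, for which we must bound the sum of the
singular values of $A^TQA$. We cut their indices into ranges that run
roughly from $r$ to $2^r$. Lemmas~\ref{lem:coordinates}
and~\ref{lem:subspaces} show that a subspace of dimension $2^r$ behaves
like a Euclidean space after a correction of rank $O(r)$. This controls
one range. Lemmas~\ref{lem:smooth} and~\ref{lem:scales} show that the
weights carried by the different ranges are square summable.
Theorem~\ref{thm:bilinear} combines the two facts.

\begin{lemma}\label{lem:coordinates}
Let $K\in\cK_k$ satisfy $\lambda(K)\leq\lambda$, and suppose that all
coordinate unit vectors have norm one. Then there is a set $S$ of at most
$16\lceil\log_2(4k)\rceil$ coordinates such that
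$\|x\|\leq2\lambda^2\|x\|_2$ whenever $x_S=0$.
\end{lemma}

\begin{proof}
Put $L=\lceil\log_2(4k)\rceil$, and let $M$ be the power of two with
$8L\leq M<16L$. If $k<M$, let $S$ contain all coordinates. Otherwise, let
$\Omega$ be the set of probability vectors in $\R^k$ with all entries at
most $1/M$. Write
$\psi(\omega)=\|\sqrt\omega\|_*^2=\max_{f\in\cF}\ip f\omega$.

We claim that $\psi\geq1/(4\lambda^4)$ on $\Omega$. Given
$\omega\in\Omega$, delete the entries smaller than $2^{-L}$ and round the
others down to powers of two. The remaining mass is at least $3/8$, and at
most $L$ different nonzero values occur. Group equal entries into blocks
of mass exactly $1/M$. The mass left over is at most $L/M\leq1/8$, so
there are at least $M/4$ blocks. The coordinate unit vectors also have
dual norm one, so Lemma~\ref{lem:disjoint}(a) shows that each block has
$\psi\geq1/(M\lambda^2)$. Applying the same lemma to the blocks proves
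the claim.

By the minimax theorem, a single $f\in\cF$ satisfies
$\ip f\omega\geq1/(4\lambda^4)$ for all $\omega\in\Omega$. The set
$S=\{i:f_i<1/(4\lambda^4)\}$ has fewer than $M$ elements, since the uniform
distribution on any $M$ coordinates belongs to $\Omega$. If $x_S=0$, then
$x\in2\lambda^2\|x\|_2\,\cE_f$.
\end{proof}

\begin{lemma}\label{lem:subspaces}
Let $X$ be $\R^n$ normed by $K\in\cK_n$, and put $\lambda=\lambda(K)$. Let
$m\geq2$, and let $E\subseteq X$ be a subspace of dimension at most $m$.
Then there are a Euclidean space $U$ and linear maps $T_1:X\to U$ and
$T_2:U\to X$ such that
\[
  \|T_1\|\,\|T_2\|\leq6\lambda^2,\qquad
  \rank\bigl((I-T_2T_1)|_E\bigr)\leq200\log_2m.
\]
\end{lemma}

\begin{proof}
We may assume $E\neq\{0\}$. Take an Auerbach basis $(x_l)$ of $E$. By the
Hahn--Banach theorem, it has biorthogonal functionals $x_l^*$ on $X$ with
$\|x_l\|=\|x_l^*\|_*=1$. Define $d\in\R^n$ by $d_i=\sum_l|x_{l,i}|$, so
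that $\|d\|\leq m$.

Partition $\supp d$ into nonempty sets $I_1,\dots,I_k$ such that, for each
$l$ and $s$, the ratios $x_{l,i}/d_i$ with $i\in I_s$ lie in an interval
of length $m^{-2}$. This can be done with $k\leq(2m^2)^m$. Put
$b_s=d_{I_s}/\|d_{I_s}\|$. Choose $y_s\geq0$ supported in $I_s$ with
$\|y_s\|_*=\ip{b_s}{y_s}=1$, and define
\[
  Rx=\sum_{s=1}^k\ip x{y_s}b_s.
\]
For $i\in I_s$, the number $(Rx_l)_i/d_i$ is a weighted average of the
ratios $x_{l,j}/d_j$ with $j\in I_s$. Hence
\begin{equation}\label{eq:average}
  \|x_l-Rx_l\|\leq m^{-2}\|d\|\leq1/m.
\end{equation}

Consider the convex body $K'=\{\xi\in\R^k:\sum_s\xi_sb_s\in K\}$. Since
the $b_s$ are disjoint, \eqref{eq:support} shows that $K'$ is a union of
axis-parallel ellipsoids. Thus $K'\in\cK_k$. Also $\lambda(K')\leq\lambda$,
and the coordinate unit vectors have norm one.
Lemma~\ref{lem:coordinates} gives a set $S'$ with
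$|S'|\leq16\lceil\log_2(4k)\rceil\leq64m^2$. If $S'$ is nonempty, apply
that lemma again to the section of $K'$ on the coordinates in $S'$. By
the triangle inequality, we obtain a set $S\subseteq S'$ with
\[
  |S|\leq16\lceil\log_2(256m^2)\rceil\leq200\log_2m,\qquad
  \Bigl\|\sum_{s\notin S}\xi_sb_s\Bigr\|\leq4\lambda^2\|\xi\|_2.
\]

Now set
\[
  T_1x=\Bigl(\bigl(\ip x{y_s}\bigr)_{s\notin S},\
  \bigl(m^{-1/2}\ip x{x_l^*}\bigr)_l\Bigr),\qquad
  T_2(\xi,\eta)=\sum_{s\notin S}\xi_sb_s+\sqrt m\sum_l\eta_l(x_l-Rx_l).
\]
Lemma~\ref{lem:disjoint}(a) and duality give $\|T_1\|^2\leq2$, and
\eqref{eq:average} gives $\|T_2\|^2\leq16\lambda^4+1$. For $x\in E$, we
have $x-T_2T_1x=\sum_{s\in S}\ip x{y_s}b_s$, which proves the rank bound.
\end{proof}

Call a finite-dimensional normed space $Y$ \emph{$\beta$-smooth} if it has
a second norm $N$, with $\|y\|_Y\leq N(y)\leq\beta\|y\|_Y$, such that for
every $y\in Y$ there is a linear functional $J_y$ satisfying
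\begin{equation}\label{eq:smooth}
  N(y+z)^2\leq N(y)^2+\beta^2\|z\|_Y^2
  \qquad\text{whenever }J_y(z)=0.
\end{equation}

\begin{lemma}\label{lem:smooth}
If $K\in\cK_n$, then $(\R^n,\|\cdot\|_*)$ is $9\lambda(K)$-smooth.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(K)$ and $\mathcal G=\conv\{f^2:f\in\cF\}$, and
define the norm $N$ by
\[
  N(y)^2=\max_{\gamma\in\mathcal G}\ip{\sqrt\gamma}{y^2}\geq\|y\|_*^2.
\]

We first bound $N$ from above. Each $\gamma\in\mathcal G$ equals $\Ex f^2$
for a random $f\in\cF$ taking finitely many values. Let $M_j$ be the
entrywise maximum of $2^j$ independent copies of $f$. Let $\varphi_i$ be
the nonincreasing rearrangement of the random variable $f_i$, so that
$\Pr(f_i\geq\varphi_i(s))\geq s$. Then $M_{j,i}\geq\varphi_i(2^{-j})$ with
probability at least $1/2$, and therefore
\begin{equation}\label{eq:sampling}
  \sqrt{\gamma_i}
  \leq\Bigl(\sum_{j\geq1}2^{-j}\varphi_i(2^{-j})^2\Bigr)^{1/2}
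  \leq2\sum_{j\geq1}2^{-j/2}\,\Ex M_{j,i}.
\end{equation}
Partition the coordinates into sets $I_1,\dots,I_{2^j}$ according to which
copy attains the maximum. By Lemma~\ref{lem:disjoint}(a), the $l$th
largest of the numbers $\|y_{I_s}\|_*^2$ is at most
$\lambda^2\|y\|_*^2/l$. Hence
\[
  \ip{M_j}{y^2}\leq\sum_s\|y_{I_s}\|_*^2\leq(1+j)\lambda^2\|y\|_*^2.
\]
Since $\sum_{j\geq1}(1+j)2^{-j/2}<11$, inequality \eqref{eq:sampling}
gives $N(y)^2\leq22\lambda^2\|y\|_*^2$.

Next, fix $y$, let $\gamma$ attain $N(y)$, and put $a=\sqrt\gamma$. The
set $\mathcal G$ contains a strictly positive vector, and the square root
has infinite slope at zero. So $a_i>0$ whenever $y_i\neq0$. For any
$\gamma'\in\mathcal G$ and $b=\sqrt{\gamma'}$, first-order optimality gives
\[
  \sum_{i:\,y_i\neq0}\frac{(b_i^2-a_i^2)y_i^2}{2a_i}\leq0.
\]
For $y_i\neq0$ and any $z$,
\begin{align*}
  &b_i(y_i+z_i)^2-a_iy_i^2-2a_iy_iz_i-\frac{(b_i^2-a_i^2)y_i^2}{2a_i}\\
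  &\qquad=-\frac{(b_i-a_i)^2y_i^2}{2a_i}+2(b_i-a_i)y_iz_i+b_iz_i^2
  \leq(2a_i+b_i)z_i^2.
\end{align*}
For $y_i=0$, we simply have $b_i(y_i+z_i)^2=b_iz_i^2$. Summing over $i$ and
maximizing over $\gamma'$ yields
\[
  N(y+z)^2\leq N(y)^2+2\sum_ia_iy_iz_i+3N(z)^2.
\]
As $3\cdot22\leq81$, condition \eqref{eq:smooth} holds with
$J_y(z)=\sum_ia_iy_iz_i$ and $\beta=9\lambda$.
\end{proof}

We now fix the scales
\[
  a=402,\qquad r_0=a,\qquad r_{t+1}=2^{r_t},\qquad m_t=a\,r_{t+1}
  \qquad(t\geq0).
\]
For a linear map $A$ from a Euclidean space into a finite-dimensional
normed space $X$, put
\[
  p_t(A)=\min_{\substack{G\subseteq X\\ \dim G\leq r_t}}\
  \max\bigl\{\|SA\|_F:\ S:X\to\ell_2^{m_t},\ \|S\|\leq1,\ S|_G=0\bigr\},
\]
where $G$ ranges over subspaces. The minimum exists by compactness.

\begin{lemma}\label{lem:scales}
Suppose that $X^*$ is $\beta$-smooth and that the columns $x_i\in X$ of
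$A$ satisfy $\sum_i\|x_i\|^2\leq1$. Then
$\sum_{t\geq0}p_t(A)^2\leq12\beta^2$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $4\beta^2$ for any finite set of indices
that are congruent modulo~$3$. We choose maps $S_t:X\to\ell_2^{m_t}$ for
these indices in increasing order, using nets as in Mazur's construction
of basic sequences.

Let $Y_t\subseteq X^*$ be the span of the ranges of the adjoints $S_s^*$
already chosen. Put $\epsilon_t=2^{-t-1}$. Take an $\epsilon_t$-net, for
the norm $N$, in the $N$-unit sphere of $Y_t$. It can be chosen with at
most $(1+2/\epsilon_t)^{\dim Y_t}$ points. If $Y_t\neq\{0\}$, then
$t\geq3$ and $\dim Y_t\leq2a\,r_{t-2}$. The binary logarithm of the number
of points is then at most
\[
  2a(t+3)\,r_{t-2}\leq2r_{t-2}^3\leq r_{t-1}.
\]
So the net has at most $r_t$ points. Regard the functionals $J_y$, for $y$
in the net, as elements of $X$, and let $G_t$ be their span. By the
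definition of $p_t$, we can choose $S_t$ with
\[
  \|S_t\|\leq1,\qquad S_t|_{G_t}=0,\qquad\|S_tA\|_F\geq p_t(A).
\]

Let $z$ lie in the range of $S_t^*$, and let $y\in Y_t$ have $N(y)=1$. If
$y'$ is a net point within $\epsilon_t$ of $y$, then $J_{y'}(z)=0$. By
\eqref{eq:smooth},
\[
  N(y+z)\leq N(y'+z)+\epsilon_t
  \leq(1+\epsilon_t)\bigl(N(y)^2+\beta^2\|z\|_*^2\bigr)^{1/2}.
\]
By homogeneity, the inequality between the outer terms holds for all
nonzero $y\in Y_t$. It also holds for $y=0$. The product of the factors
$1+\epsilon_t$ over one residue class is less than~$2$, so induction gives
\[
  \Bigl\|\sum_tS_t^*h_t\Bigr\|_*\leq N\Bigl(\sum_tS_t^*h_t\Bigr)
  \leq2\beta\Bigl(\sum_t\|h_t\|_2^2\Bigr)^{1/2}.
\]
By duality, $\sum_t\|S_tx\|_2^2\leq4\beta^2\|x\|^2$ for all $x\in X$.
Consequently,
\[
  \sum_tp_t(A)^2\leq\sum_t\|S_tA\|_F^2
  =\sum_i\sum_t\|S_tx_i\|_2^2\leq4\beta^2.\qedhere
\]
\end{proof}

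We need one more classical fact. For a linear map $V$ from a
finite-dimensional normed space $F$ into a Euclidean space, the 2-summing
norm is
\[
  \pi_2(V)=\sup\{\|VW\|_F:\ j\geq1,\ W:\ell_2^j\to F,\ \|W\|\leq1\}.
\]
By Pietsch's extension theorem~\cite[Theorem~4.15]{DJT}, $V$ extends to
any normed space containing $F$ with the same 2-summing norm.

\begin{theorem}\label{thm:bilinear}
Let $X$ be $\R^n$ normed by $K\in\cK_n$, and let $Z$ be a
finite-dimensional normed space whose dual is $\beta$-smooth, where
$\beta\geq1$. Let $u:X\to Z^*$ be linear with $\|u\|\leq1$. If the finite
families $x_i\in X$ and $z_j\in Z$ satisfy $\sum_i\|x_i\|^2\leq1$ and
$\sum_j\|z_j\|^2\leq1$, then
\[
  \bigl\|\bigl(\ip{z_j}{ux_i}\bigr)_{j,i}\bigr\|_{\tr}
  \leq C\beta\,\lambda(K)^3.
\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda(K)$. Let $A$ and $B$ have columns $x_i$ and $z_j$.
Adding zero columns if necessary, we may assume that the matrix in
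question, $M=B^*uA$, is square. Let
$\sigma_1\geq\sigma_2\geq\cdots$ be its singular values, continued by
zeros. Since $A$ and $B$ have operator norm at most one, $\sigma_1\leq1$.

Fix $t\geq0$. Let $H$ and $H'$ be the spans of the first $m_t$ right and
left singular vectors, or of all of them if there are fewer. Then
$M_t=(B|_{H'})^*uA|_H$ has singular values $\sigma_1,\dots,\sigma_{m_t}$,
up to trailing zeros.

We claim that there is a linear map $\widetilde A:H\to X$ with
\begin{equation}\label{eq:correction}
  \rank(A|_H-\widetilde A)\leq r_t,\qquad
  \|S\widetilde A\|_F\leq p_t(A)\|S\|
\end{equation}
for every linear map $S$ from $X$ into a Euclidean space. Let $G$ attain
$p_t(A)$, let $F\subseteq X^*$ be its annihilator, and let $V:F\to H$ be
the restriction of $(A|_H)^*$. Given a contraction $W:\ell_2^j\to F$,
restrict it to the orthogonal complement of $\ker(VW)$. This leaves
$\|VW\|_F$ unchanged and reduces the domain to dimension at most $m_t$.
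The adjoint of the restricted map is a contraction on $X$ that vanishes
on $G$. Hence $\pi_2(V)\leq p_t(A)$. Extend $V$ to $X^*$ with the same
2-summing norm, and let $\widetilde A$ be the adjoint of the extension.
The extension agrees with $(A|_H)^*$ on a subspace of codimension at most
$r_t$, which proves \eqref{eq:correction}. Choose
$\widetilde B:H'\to Z$ for $B$ in the same way.

Apply Lemma~\ref{lem:subspaces} with $E=\widetilde A(H)$ and $m=m_t$, and
put
\[
  \widetilde M_t=(\widetilde B^*uT_2)(T_1\widetilde A).
\]
Since $\log_2m_t\leq2r_t$, we have
\[
  \rank(M_t-\widetilde M_t)\leq2r_t+200\log_2m_t\leq a\,r_t.
\]
By \eqref{eq:correction} and its analogue for $\widetilde B$,
\[
  \|\widetilde M_t\|_{\tr}
  \leq\|(uT_2)^*\widetilde B\|_F\,\|T_1\widetilde A\|_F
  \leq6\lambda^2\,p_t(A)\,p_t(B).
\]
Weyl's inequality gives
$\sigma_{k+ar_t}(M_t)\leq\sigma_k(\widetilde M_t)$ for all $k\geq1$.
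Therefore
\begin{equation}\label{eq:range}
  \sum_{ar_t<k\leq ar_{t+1}}\sigma_k\leq6\lambda^2\,p_t(A)\,p_t(B).
\end{equation}

The ranges in \eqref{eq:range} cover all $k>a^2$. Sum over $t$, and apply
the Cauchy--Schwarz inequality and Lemma~\ref{lem:scales}. Since $X^*$ is
$9\lambda$-smooth by Lemma~\ref{lem:smooth}, we obtain
\[
  \|M\|_{\tr}\leq a^2+6\lambda^2\cdot12\cdot9\lambda\cdot\beta
  \leq C\beta\lambda^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Every $K\in\cK_n$ satisfies $\rho(K)\leq\delta(K)\leq C\lambda(K)^4$.
Hence, on any family of bodies in $\bigcup_n\cK_n$, the relative error
$\rho$ is bounded if and only if $\lambda$ is bounded.
\end{theorem}

\begin{proof}
Polarization gives $|x^TQz|\leq2\|Q\|_K$ for $x,z\in K$. Apply
Theorem~\ref{thm:bilinear} with $Z=X$, $\beta=9\lambda(K)$ and
$u=Q/(2\|Q\|_K)$. For every admissible $A$, this yields
$\|A^TQA\|_{\tr}\leq C\lambda(K)^4\|Q\|_K$. The first assertion follows
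from Lemma~\ref{lem:reduction}, and the second then follows from
Theorem~\ref{thm:lower}.
\end{proof}

\section{Cotype and products}\label{sec:cotype}

We now construct the bodies in \eqref{eq:example}. Let $\mathcal T$ be the
smallest set of finitely supported sequences that contains $0$ and the
coordinate unit vectors $e_1,e_2,\dots$ and is closed under the following
rule: if $f_1,\dots,f_r\in\mathcal T$ are disjoint and supported in
$\{r,r+1,\dots\}$, then $\frac12(f_1+\dots+f_r)\in\mathcal T$. By
induction, all entries of elements of $\mathcal T$ lie in $[0,1]$, and
$f\in\mathcal T$ implies $f_I\in\mathcal T$ for every $I$.

Let $K_n\in\cK_n$ be the closed convex hull of the ellipsoids $\cE_f$ with
$f\in\mathcal T$ supported in $\{1,\dots,n\}$. Its dual norm is the
restriction to $\R^n$ of
\[
  \|y\|_*^2=\sup_{f\in\mathcal T}\ip f{y^2}.
\]
Thus $K_n$ is a coordinate section of $K_{n+1}$, and
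$\|e_i\|=\|e_i\|_*=1$. The next lemma records two known properties of
Tsirelson-type norms; see~\cite{CS}.

\begin{lemma}\label{lem:tsirelson}
We have $\lambda(K_n)\leq4$ for all $n$. For every $\epsilon>0$, there is
a finitely supported probability vector $\omega$ with
$\|\sqrt\omega\|_*\leq\epsilon$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_m$ be disjoint with $\|y_l\|_*=1$, and put
$r=\lceil m/2\rceil$. At most $r-1$ of their supports meet
$\{1,\dots,r-1\}$, so at least $r$ of them lie in $\{r,r+1,\dots\}$. The
closure rule gives $\|\sum_ly_l\|_*^2\geq r/2\geq m/4$.
Lemma~\ref{lem:disjoint}(b) now implies $\lambda(K_n)\leq4$.

Let $\mathcal S_0$ consist of the sets with at most one element. Let
$\mathcal S_{k+1}$ consist of these sets and, for each $r\geq1$, all
unions of $r$ members of $\mathcal S_k$ contained in $\{r,r+1,\dots\}$.
Induction on the construction of $f\in\mathcal T$ shows that
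$\{i:f_i\geq2^{-k}\}\in\mathcal S_k$ for all $k$. Hence every probability
vector $\omega$ satisfies
\[
  \|\sqrt\omega\|_*^2\leq2^{-k}+\sup_{S\in\mathcal S_k}\omega(S).
\]
It suffices to show that, for all $k$ and $\eta>0$, there are finitely
supported probability vectors, with support arbitrarily far to the right,
for which the supremum is at most $\eta$.

For $k=0$, take a uniform distribution. Assume the assertion for $k$, and
fix an integer $J\geq2/\eta$. Choose probability vectors
$\omega_1,\dots,\omega_J$ with successive finite supports such that
\[
  \omega_{j+1}(S)\leq\frac\eta{2\max\supp\omega_j}
  \qquad\text{for all }S\in\mathcal S_k,
\]
and let $\omega$ be their average. Singletons have mass at most $1/J$. Let
$S\subseteq\{r,r+1,\dots\}$ be a union of $r$ members of $\mathcal S_k$,
and let $j$ be the first index with $\max\supp\omega_j\geq r$. If there is
no such index, then $\omega(S)=0$. Otherwise, $\omega_i(S)=0$ for $i<j$
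and $\omega_i(S)\leq\eta/2$ for $i>j$. Thus
$\omega(S)\leq1/J+\eta/2\leq\eta$.
\end{proof}

\begin{theorem}\label{thm:example}
The numbers $\rho(K_n)$, $\rho(K_n^\circ)$ and $\rho([-1,1]^n)$ are
bounded by an absolute constant, whereas
\[
  C_2(K_n^\circ)\to\infty
  \qquad\text{and}\qquad
  \rho\bigl(K_n\times[-1,1]^n\bigr)\to\infty.
\]
\end{theorem}

\begin{proof}
The bound for $K_n$ follows from Theorem~\ref{thm:upper} and
Lemma~\ref{lem:tsirelson}.

The other two bounds are classical. Let $L$ be $K_n^\circ$ or the box, so
that $L$ is defined by inequalities of the form $\ip f{x^2}\leq1$ with
$f\geq0$. If $A$ is admissible for $L$ and has rows $a_i$, then $L$
contains the box with half-sides $\|a_i\|_2$. Grothendieck's inequality,
with constant $K_G$, gives
\[
  \|A^TQA\|_{\tr}=\max_{U\text{ orthogonal}}\sum_{i,j}Q_{ij}\ip{a_i}{Ua_j}
  \leq K_G\max_{x,z\in L}x^TQz\leq2K_G\|Q\|_L.
\]
Hence $\rho(L)\leq\delta(L)\leq2K_G$.

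Now fix $\epsilon>0$, take $\omega$ from Lemma~\ref{lem:tsirelson}, and
let $n\geq\max\supp\omega$. The vectors $y_i=\sqrt{\omega_i}\,e_i$ satisfy
$\sum_i\|y_i\|_*^2=1$ and $\|\sum_i\pm y_i\|_*\leq\epsilon$. Thus
$C_2(K_n^\circ)\geq1/\epsilon$.

On $P=K_n\times[-1,1]^n$, let $Q$ be the matrix of the quadratic form
$2\sum_i\sqrt{\omega_i}\,x_is_i$ in $(x,s)$. Then $\|Q\|_P\leq2\epsilon$.
Choose $x=e_i$ with probability $\omega_i$ and, independently, choose $s$
uniformly from $\{-1,1\}^n$. The second moment matrix of $(x,s)$ is
$M=\Diag(\omega)\oplus I$, and
\[
  M^{1/2}QM^{1/2}=
  \begin{pmatrix}0&\Diag(\omega)\\ \Diag(\omega)&0\end{pmatrix}.
\]
Its negative eigenvalues sum to $-1$. Lemma~\ref{lem:reduction} gives
$\tau(Q)\geq1$, and so $1+2\rho(P)\geq1/(2\epsilon)$.
\end{proof}

\begin{corollary}\label{cor:banach}
There is a real Banach space $X$ with an unconditional basis such that:
\begin{enumerate}
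\item[(a)] both $X$ and $X^*$ have property \textup{(D)};
\item[(b)] $X^*$ does not have cotype~$2$, so $X$ is not isomorphic to a
Hilbert space;
\item[(c)] $X\oplus X^*$ does not have property \textup{(D)};
\item[(d)] for $2\leq p<\infty$, every bounded linear operator from $X$
into $L_p$ factors through a Hilbert space.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $X$ be the completion of the finitely supported sequences under the
gauge of $\bigcup_nK_n$. Its dual consists of the sequences $y$ with
$\|y\|_*<\infty$. Finitely supported sequences are dense in $X^*$ as well.
Otherwise, some $y\in X^*$ would have infinitely many disjoint finite
blocks with norms bounded away from zero, contrary to
Lemma~\ref{lem:disjoint}(a).

Let $q$ be a continuous quadratic form on $X$, and let $Q_n$ be the matrix
of its restriction to $\R^n$. Since $\delta(K_n)$ is bounded, there are
matrices $T_n\succeq0$ with $T_n+Q_n\succeq0$ and
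$\sup_n\|T_n\|_{K_n}<\infty$. An entrywise limit along a subsequence
defines a bounded nonnegative quadratic form $h$ on the finitely supported
sequences, with $q+h\geq0$. It extends to $X$ by continuity, and
$q=(q+h)-h$. The same argument with $K_n^\circ$ applies to $X^*$. This
proves (a), and (b) follows from $C_2(K_n^\circ)\to\infty$.

For (c), suppose that $\ip xy=g(x,y)-h(x,y)$ for nonnegative continuous
quadratic forms $g,h$ on $X\oplus X^*$. Put $k=g+h$. Polarization and the
Cauchy--Schwarz inequality give
$\ip xy\leq2\,k(x,0)^{1/2}k(0,y)^{1/2}$. Then $k(x,0)^{1/2}$ is an
equivalent Hilbertian norm on $X$, contrary to (b).

For (d), recall from~\cite{BCL} that
$\|y+z\|_p^2+\|y-z\|_p^2\leq2\|y\|_p^2+2(p-1)\|z\|_p^2$ in $L_p$. If a
norming functional of $y$ vanishes at $z$, then $\|y-z\|_p\geq\|y\|_p$.
So every finite-dimensional subspace of $L_p$ is $\sqrt{2(p-1)}$-smooth.
Let $u:X\to L_p$ be bounded, and apply Theorem~\ref{thm:bilinear} with
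$Z^*=u(\R^n)$. For finitely supported $x_1,\dots,x_k$ and every orthogonal
$k\times k$ matrix $U$, it gives
\[
  \sum_j\Bigl\|\sum_iU_{ji}\,ux_i\Bigr\|_p^2
  \leq Cp\,\|u\|^2\sum_i\|x_i\|^2.
\]
By density, this holds for all $x_i\in X$. An operator that satisfies such
an inequality for all $k$ and $U$ factors through a Hilbert
space~\cite[Theorem~2.4]{pisier86}.
\end{proof}

\section{Conclusions}\label{sec:con}

On convex hulls of origin-centered axis-parallel ellipsoids, the relative
error of the optimal D.C. bound is bounded exactly when the growth
constant $\lambda$ of disjoint sums is bounded. This condition is strictly
weaker than bounded cotype~2 of the dual norm, and two families of
feasible sets with bounded error can have products with unbounded error.
The divergence in these examples is very slow, and we claim no rate for
it. Two problems remain: to find the correct power of $\lambda$ in
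\eqref{eq:main}, and to characterize bounded error for convex bodies that
have no coordinate symmetries.

\end{document}
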